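# The complexity of locating k obnoxious facilities in the plane under the maximin criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The task is to place $k$ facilities in a planar polygonal set $S$, maximizing the smallest weighted distance from a facility to one of $n$ demand points or to another facility. For convex $S$ and unit weights we prove a dichotomy over all semialgebraic norms. If the unit ball is a parallelogram, as in the rectilinear case, the problem is solvable in $2^{O(k)}n\log n$ time. Otherwise, as in the Euclidean case, it is W[1]-hard, and the Exponential Time Hypothesis excludes time $f(k)n^{o(k)}$, even when $S$ is a square. The same lower bound holds for packing $k$ equal discs in a polygon with holes. We also solve the weighted rectilinear three-facility problem in $O(n\log^3 n)$ time, confirming a conjecture of Tamir.

*Keywords:* Obnoxious facilities; Maximin criteria; Packing; Parameterized complexity

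## 1. Introduction

Undesirable facilities should be far from the population and far from each other. In the standard planar model we are given a compact polygonal set $S$ with $O(n)$ vertices, demand points $P=\{p_1,\dots,p_n\}$ with weights $w_i>0$, and symmetric weights $a_{s,t}\ge0$. Distances are measured by a norm, $d(x,y)=\|x-y\|$.

*The maximin weighted $k$-obnoxious facility location problem*

$$\begin{aligned}\max\ &L\\ \text{s.t. }&d(x_s,p_i)\ge w_iL,&& i=1,\dots,n,\ \ s=1,\dots,k,\\ &d(x_s,x_t)\ge a_{s,t}L,&& s\ne t,\\ &x_s\in S,&& s=1,\dots,k.\end{aligned}$$

We assume $k\ge2$ and scale the weights so that $\max a_{s,t}=1$. The model is *unweighted* if all weights equal 1.

Tamir [23] solved the case $k=2$ in near-linear time, for the rectilinear norm in any polygonal set and for the Euclidean norm in a convex polygon. He asked what happens for any fixed $k$, and conjectured that the weighted rectilinear problem with $k=3$ takes subquadratic time.

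We show that the two norms, whose bounds in [23] differ by one logarithm, behave in opposite ways as $k$ grows. In the unweighted convex model the rectilinear problem remains near-linear for every fixed $k$. For the Euclidean problem the exponent must grow linearly with $k$, unless the Exponential Time Hypothesis (ETH) [15] fails.

### 1.1. Previous and related results

For the rectilinear norm, a rectangle $S$ and equal weights $a_{s,t}$, Katz et al. [16] test a given $L$ in $O(n\log n)$ time when $k\le3$, and in $O(n^{k-2}\log n)$ time when $k\ge4$. Abravaya and Segal [3] improve this algorithm and approximate the largest number of facilities that can be placed. We know of no earlier bound for the unweighted problem whose exponent is independent of $k$. NP-hardness for variable $k$ and a greedy approximation appear in [22].

The closest work to our Section 2 is that of Browne et al. [9]. They pack a maximum number of unit squares into a polygonal domain of diameter $D$ in $2^{O(D^2\log D)}n\log n$ time. They guess a grid cell for each square and obtain a system of monotone two-variable constraints. A system with $q$ constraints is solved there in $q^{O(q)}n\log n$ time. We use the same kind of reduction. We solve the systems in single-exponential time, by an extension of Fourier–Motzkin elimination (see [14] for the linear case) that also permits exact optimization of $L$.

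For the Euclidean norm, Bose et al. [8] pack two largest discs in a polygon with holes in $O(n\log n)$ expected time. Fomin et al. [13] show that adding $k$ unit discs to a packing of unit discs in a rectangle is NP-hard, but fixed-parameter tractable in $k$. In our terms, their demand points are themselves at mutual distance at least $L$.

If the facilities must be chosen from $n$ given points and the $a_{s,t}$ are equal, then $n^{O(\sqrt k)}$ time suffices [4,18], and this is tight under ETH [12,19]. The continuous planar Euclidean $k$-center problem has the same complexity. Its lower bound is due to Blank et al. [7], who encode sums by small movements of covering discs on a hexagonal grid. Arithmetic by small movements is also central in [2]. Section 4 uses this idea, together with the equilibrium stress argument from the rigidity theory of packings [11].

### 1.2. Our results

Let $\rho=\max\{1,1/\min_i w_i\}$. In the table, $n^{\Theta(g(k))}$ means that time $f(k)n^{O(g(k))}$ is achievable and that ETH excludes time $f(k)n^{o(g(k))}$.

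| Norm | $S$ | Weights | Complexity | Theorem |
|---|---|---|---|---|
| Rectilinear | Convex | Unweighted | $2^{O(k)}n\log n$ | 2.1 |
| Rectilinear | Convex | Arbitrary | $2^{O(k^2)}\rho^{O(k)}n\log^3n$ | 2.1 |
| Rectilinear, $k=3$ | Polygonal | Arbitrary | $O(n\log^3n)$ | 3.1 |
| Rectilinear | Convex | Any $w_i$, all $a_{s,t}=1$ | $n^{\Theta(\sqrt k)}$ | 3.2 |
| Semialgebraic, unit ball not a parallelogram | Square | Unweighted | $n^{\Theta(k)}$ | 4.1 |
| Rectilinear | Polygonal, possibly disconnected | Unweighted | $n^{\Theta(k)}$ | 5.1 |

A linear map turns any norm whose unit ball is a parallelogram into the rectilinear norm. Theorems 2.1 and 4.1 therefore give our main result: *unless FPT = W[1], the unweighted problem in convex polygons under a fixed semialgebraic norm is fixed-parameter tractable in $k$ if and only if the unit ball is a parallelogram.*

In particular, freedom of location makes the unweighted rectilinear problem easier than its discrete version, and the Euclidean problem harder. Theorem 4.2 transfers the lower bound to packing.

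### 1.3. Formal definitions and tools

A value $L\ge0$ is *feasible* if the constraints have a solution. The feasible values form an interval $[0,L^*]$. Put
$$S(L)=\{x\in S: d(x,p_i)\ge w_iL,\ i=1,\dots,n\}.$$
As in [23], a polygonal set is a finite union of polygons, segments and points. Convex polygons are assumed to have interior points. We write $x=(x(1),x(2))$, and in the rectilinear case we rotate the plane and work with the maximum norm.

A norm is *semialgebraic* if its unit ball is a Boolean combination of polynomial inequalities with integer coefficients. Examples are the $\ell_p$ norms with rational $p$ and the block norms with rational vertices. For each such norm, the model has $2k+1$ variables and $O(kn+k^2)$ polynomials of bounded degree. It is therefore solvable in $f(k)n^{O(k)}$ time [5].

Running times count arithmetic operations. The numbers in Sections 2 and 3 arise from the input by expressions of depth $O(k)$, so their lengths grow by a factor of at most $2^{O(k)}$. The ETH bounds refer to Turing machines and to the binary length $|I|$ of the input.

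*Parametric search.* Suppose that a feasibility test handles only numbers that are affine functions of $L$. Suppose also that its control flow depends on $L$ only through $J$ *rounds*, each of which sorts at most $N$ such numbers. A batch of sign tests is a round. Let $T$ be the time of one test. By the method of Megiddo [20] and Cole [10], each round can be carried out for the unknown $L$ with $O(\log N)$ tests and $O(N\log N)$ further work.

The result is an interval $(L^-,L^+)$ with $L^-\le L^*<L^+$, on which the test always follows the same path. The interval contains infeasible values, so all its values are infeasible, and $L^*=L^-$. The total time is
$$O(J(N+T)\log N).\tag{1}$$

*Extreme points.* We use the following subroutine from [23, Section 4]. Given a polygonal set $S$ and $O(n)$ open axis-parallel squares, a leftmost uncovered point of $S$, if any, can be found in $O(n\log n)$ time. The same holds for the other three axis directions.

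The candidates are the uncovered vertices of $S$, and the first and last points of $S$ on each of the $O(n)$ boundary edges of the union of the squares. If the sides of the squares are affine in $L$, one sort of the coordinates determines these vertices and edges. What remains is $O(n)$ independent point location and ray shooting queries, each making $O(\log n)$ sign tests. Thus the subroutine has $O(\log n)$ rounds of size $O(n)$.

*The $r$-SUM problem.* The input consists of sets $A_1,\dots,A_r$ of integers in $[-M,M]$. The question is whether $b_1+\dots+b_r=0$ for some $b_j\in A_j$. Call a problem with parameter $k$ *SUM-hard* if $r$-SUM reduces to it in polynomial time with $k=\Theta(r)$.

A SUM-hard problem is W[1]-hard [1]. It is also NP-hard, and under ETH it has no $f(k)|I|^{o(k)}$ algorithm (cf. [21]). Indeed, sparsification [15] and the textbook reduction from 3-SAT give a $\delta>0$ such that Subset Sum with $m$ numbers of $O(m)$ bits has no $O(2^{\delta m})$ algorithm under ETH. Split the numbers into $r$ equal groups, let $A_j$ list the subset sums of group $j$, and subtract the target from $A_1$. This instance has length $2^{m/r}m^{O(1)}$. A large constant $r$ gives the ETH bound, and $r=m$ gives NP-hardness.

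## 2. A parametric algorithm for the rectilinear case when S is convex

### 2.1. Confining the facilities to few cells

We begin with the greedy rule of [22]. For $j=1,\dots,k$, let $g_j$ maximize over $S$ the function
$$\varphi_j(x)=\min\Big\{\min_i d(x,p_i)/w_i,\ \min_{s<j}d(x,g_s)\Big\},$$
and put $L_0=\varphi_k(g_k)>0$. Since $\varphi_j(g_j)\ge\varphi_j(g_k)\ge L_0$, the points $g_j$ show that $L_0$ is feasible.

From now on let $L>L_0$. Every $x\in S(L)$ has $\varphi_k(x)\le L_0$, so $d(x,g_j)\le L_0$ for some $j<k$. Hence $S(L)$ is covered by $k-1$ squares of radius $L_0$. Divide each into $\lceil\rho\rceil^2$ equal closed squares, called *cells*. The cells do not depend on $L$, and their radius is less than $w_iL$ for every $i$.

Finding $g_j$ is a single-facility problem. By (1) and the extreme point subroutine it takes $k^{O(1)}n\log^3n$ time.

In the unweighted case $k^{O(1)}n\log n$ time suffices. Refine the maximum norm Voronoi diagram [17] by the diagonals through each site. This subdivision has $O(n+k)$ edges, and $\varphi_j$ is linear on its faces. The maximum is attained at a vertex of the subdivision, at a vertex of $S$, or at one of the at most two crossings of an edge with $\partial S$. Each candidate is found and evaluated in logarithmic time.

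### 2.2. Reduction to monotone systems

A *lower set* is a closed set $R\subseteq\mathbb R^2$ that is preserved by decreasing either coordinate and is bounded by finitely many segments and rays. The empty set and the plane are allowed. We store the boundary in order, and its number of pieces is the *size* of $R$.

A *literal* is a variable or its negative. A *monotone system* has constraints $(\ell,\ell')\in R$, where $R$ is a lower set and $\ell,\ell'$ are literals of distinct variables. In addition each variable has a *domain*, a finite union of compact intervals.

A *pattern* assigns a cell to each facility, and assigns to each pair $s,t$ one of the four inequalities
$$\pm(x_s(h)-x_t(h))\ge a_{s,t}L,\qquad h=1,2.$$
Every solution conforms to some pattern. We claim that the solutions conforming to a given pattern are described by a monotone system in the $2k$ coordinates.

The selected inequalities have the required form, and the cells give the domains. Grouping the half-planes that define $S$ by the signs of their normals gives four lower sets for each facility.

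It remains to treat the demand points. Let $x$ lie in a cell with center $c$. Put $\sigma_h=1$ if $c(h)\ge p_i(h)$, and $\sigma_h=-1$ otherwise. The bound on the radius gives $\sigma_h(x(h)-p_i(h))>-w_iL$. Therefore
$$d(x,p_i)\ge w_iL\iff\max_{h=1,2}\sigma_h(x(h)-p_i(h))\ge w_iL.$$
This is a lower set in the literals $-\sigma_1x(1)$ and $-\sigma_2x(2)$. The demand points with the same signs together give one staircase of size $O(n)$, which proves the claim.

The staircases are built in linear time after their corners are sorted. In the unweighted case the order of the corners does not depend on $L$, so $P$ is sorted only once.

In general there are $2^{O(k^2)}\rho^{2k}$ patterns. In the unweighted case $2^{O(k)}$ suffice, for the following reasons. Two facilities must share one of the $k-1$ cells, so $L^*\le2L_0$ and we may assume $L<3L_0$. A cell holds at most four facilities, so there are at most $5^k$ assignments up to relabeling. Finally, a pair needs an inequality only if the centers of its cells are within distance $5L_0$. Distinct centers are at least $L_0$ apart, so there are $O(k)$ such pairs.

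### 2.3. Solving a monotone system

We keep exactly one lower set for each pair of literals of distinct variables, using the whole plane where there is no constraint. Suppose that all sets and domains have size at most $N$. We eliminate a variable $z$ with domain $D$.

A constraint $(p,q)\in R$ can be written as $q\le F(p)$, where $F$ is nonincreasing and piecewise linear, with jumps and the values $\pm\infty$ permitted. Hence the constraints involving $z$ can be written as
$$z\le U_\ell(\ell)\qquad\text{and}\qquad\ell'\le V_{\ell'}(-z),$$
where $\ell$ and $\ell'$ range over the literals of the other variables.

Fix the values of the other variables. Each constraint of the first kind confines $z$ to an initial segment of the line, and each of the second kind to a final segment. Segments of one kind are nested. So some $z\in D$ satisfies all the constraints if and only if, for each pair $\ell,\ell'$, some $z\in D$ satisfies the two displayed ones.

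For such a pair the best choice is $z=\pi(U_\ell(\ell))$, where $\pi(y)=\max\{z\in D:z\le y\}$. Thus eliminating $z$ amounts to adding, for all $\ell,\ell'$, the condition
$$\ell'\le V_{\ell'}\big(-\pi(U_\ell(\ell))\big).\tag{2}$$
The right side is read as $-\infty$ where $\pi$ is undefined.

The right side of (2) is nonincreasing in $\ell$, and the set defined by (2) is closed because $D$ is compact. All three functions are monotone, so each breakpoint of an outer function creates at most two breakpoints in a composition. Hence (2) is a lower set of size $O(N)$, and merging sorted lists computes it in $O(N)$ time.

If $\ell$ and $\ell'$ belong to distinct variables, we intersect (2) with the set kept for them. If $\ell'=\pm\ell$, we solve (2) piece by piece and intersect the resulting $O(N)$ closed intervals with the domain. Each set or domain receives at most four new conditions, so all sizes remain $O(N)$.

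When one variable is left, we check whether its domain is empty. Back substitution then yields a solution. A system with $v$ variables is thus solved in $2^{O(v)}N$ time.

### 2.4. Finding the optimal value

In the initial systems the slopes do not depend on $L$, while the intercepts and breakpoints are affine in $L$. Composition, intersection and exchange of the two coordinates preserve this property. Each operation needs $O(1)$ rounds: one merges the breakpoints, and another locates the crossings of corresponding pieces or compares parallel ones.

Let $\Phi=2^{O(k)}$ in the unweighted case and $\Phi=2^{O(k^2)}\rho^{O(k)}$ in general. The test that tries all patterns has $J\le\Phi$ and $N\le\Phi n$. Its time is $T\le\Phi n$ in the unweighted case, and $T\le\Phi n\log n$ in general. We apply (1), starting from $L^-=L_0$, and add the time of Section 2.1. If $L^*=L_0$, the greedy points are optimal. Otherwise the test at $L^*$ returns optimal locations.

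The factor $n\log n$ is necessary. Let $p_i=(y_i,0)$, where $y_1=0$, $y_n=2n-3$, and the other $y_i$ lie between them in any order. Let $S=[0,y_n+k-1]\times[0,1/2]$. For $L=1$, exactly $k-1$ facilities fit to the right of $p_n$. Hence $L=1$ is feasible if and only if some gap between consecutive $y_i$ is at least 2. In an infeasible instance all gaps exceed 1, so the infeasible instances form at least $(n-2)!$ connected components. Ben-Or's theorem [6] now gives the lower bound.

**Theorem 2.1.** *Let $S$ be a convex polygon. The unweighted rectilinear $k$-obnoxious facility problem is solvable deterministically in $2^{O(k)}n\log n$ time. For each fixed $k$ this is optimal in the algebraic computation tree model. The weighted problem is solvable in $2^{O(k^2)}\rho^{O(k)}n\log^3n$ time.*

## 3. The rectilinear case with unbounded weight ratios

### 3.1. Three facilities

Let $k=3$ and let $S$ be any polygonal set. We claim that every solution has a facility $s$, an axis $h$ and a sign $\sigma$ such that
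$$\sigma(x_t(h)-x_s(h))\ge a_{s,t}L\quad\text{for both }t\ne s.$$

Each pair is separated along some axis, so two pairs, say $\{1,2\}$ and $\{1,3\}$, use the same axis. If they use the same sign, take $s=1$. Otherwise $d(x_2,x_3)\ge(a_{1,2}+a_{1,3})L$. Then, exchanging 2 and 3 if necessary, some axis $h$ satisfies
$$x_3(h)-x_2(h)\ge\max\{a_{2,3},\,a_{1,2}+a_{1,3}\}L.$$
It follows that $x_3(h)-x_1(h)\ge a_{1,3}L$ or $x_1(h)-x_2(h)\ge a_{1,2}L$. So $s=3$ or $s=2$ works.

We try all twelve choices of $(s,h,\sigma)$. Suppose that $s=1$ and that the other facilities lie to its right. We may move $x_1$ to a leftmost point of $S(L)$. It remains to compare $a_{2,3}L$ with the largest distance between a point of $S_2$ and a point of $S_3$, where
$$S_t=\{x\in S(L):x(1)\ge x_1(1)+a_{1,t}L\}.$$
This distance is attained at points that are extreme in the axis directions. Each $S_t$ arises from $S(L)$ by removing one more large open square. The test therefore makes $O(1)$ calls to the extreme point subroutine, and (1) applies with $J=O(\log n)$, $N=O(n)$ and $T=O(n\log n)$.

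**Theorem 3.1.** *For arbitrary weights and any compact polygonal set $S$, the rectilinear 3-obnoxious facility problem is solvable deterministically in $O(n\log^3n)$ time.*

### 3.2. A finite dominating set

Now let $k$ be arbitrary, let $S$ be convex, let all $a_{s,t}=1$, and fix $L>0$.

The edges of $S$ that are not axis-parallel form at most four chains. Each chain is the graph of a strictly monotone piecewise linear function. These functions, their inverses and the shifts $z\mapsto z\pm L$ are at most ten partial maps. A *word* is a composition of at most $2k$ of them, possibly empty. It has $O(kn)$ linear pieces.

Let $Z_0$ consist of the coordinates of the vertices of $S$ and the numbers $p_i(h)\pm w_iL$. Let $Z_1$ consist of $Z_0$ and the fixed points of all pieces of words with slope different from 1. Let $Z$ be the set of images of $Z_1$ under all words. Then $|Z|=2^{O(k)}n$.

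We claim that a feasible $L$ has a solution with all coordinates in $Z$. Take any solution, and replace each distance constraint by one of its four linear alternatives that the solution satisfies. Together with the inequalities of $S$, these define a nonempty polytope of solutions in $\mathbb R^{2k}$. Choose a vertex, and $2k$ linearly independent constraints that are tight there.

View these constraints as the edges of a multigraph on the variables, with loops for constraints on one variable. By independence each component has as many edges as vertices, so it contains a loop or a cycle. A loop gives a value in $Z_0$. If no variable of the component has its value in $Z_0$, go around the cycle. The starting value is then a fixed point of a word that is affine near it. The slope is not 1, because the equations of the cycle are independent. In both cases the component has a value in $Z_1$. Its other values are images of that value under words, which proves the claim.

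It remains to choose $k$ points of $(Z\times Z)\cap S(L)$ whose open squares of side $L$ are disjoint. Disjointness depends only on the order of the numbers $z\pm L/2$. We may therefore replace these by their ranks and shrink the resulting rectangles slightly.

Marx and Pilipczuk [18] find $k$ pairwise disjoint polygons among $N$ given polygons of constant size, if they exist, in $N^{O(\sqrt k)}$ time. This gives a test with running time $2^{O(k^{3/2})}n^{O(\sqrt k)}$. It makes $2^{O(k)}n^{O(1)}$ comparisons of affine functions of $L$. By (1), a bound of the same form holds for finding $L^*$.

### 3.3. A matching lower bound

Let $\Gamma$ be the lattice generated by $f_1=(1,-1/4)$ and $f_2=(1/4,1)$. Its nonzero vectors other than $\pm f_1,\pm f_2$ have norm at least $5/4$. Consider points $v+\xi_v$ with $\|\xi_v\|\le1/8$, one for each $v$ in a set $V\subset\Gamma$. Their mutual distances are at least 1 if and only if
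$$\xi_v(h)\le\xi_{v+f_h}(h)\quad\text{whenever }v,\,v+f_h\in V,\quad h=1,2.\tag{3}$$

We adapt the standard reduction from *Grid Tiling with $\le$*. Given sets $Y_{i,j}\subseteq\{1,\dots,N\}^2$ for $1\le i,j\le q$, one must choose a pair from each set. The first entries must be nondecreasing in $i$, and the second entries nondecreasing in $j$. This problem is W[1]-hard and has no $f(q)N^{o(q)}$ algorithm under ETH [12, Chapter 14].

Let $Y$ be the union of the sets $if_1+jf_2+Y_{i,j}/(8N)$, and put $\varepsilon=1/(16N)$. Let $S$ be an axis-parallel square with integer corners containing $Y$. Let $P$ consist of the points of $S\cap\varepsilon\mathbb Z^2$ outside $Y$, each with weight $\varepsilon$.

All coordinates in $Y$ are even multiples of $\varepsilon$. A point of $S$ off the grid is at distance less than $\varepsilon$ from a grid point of $S$ with an odd coordinate. Hence $S(1)=Y$. For $k=q^2$, a solution with $L=1$ uses one point from each of the $q^2$ sets. By (3) it exists exactly when the tiling instance is solvable.

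**Theorem 3.2.** *For convex $S$, arbitrary $w_i$ and all $a_{s,t}=1$, the rectilinear problem is solvable in $2^{O(k^{3/2})}n^{O(\sqrt k)}$ time. It is W[1]-hard, and under ETH it has no $f(k)|I|^{o(\sqrt k)}$ algorithm for computable $f$.*

## 4. A lower bound when the unit ball is not a parallelogram

Fix a semialgebraic norm whose unit ball $B$ is not a parallelogram. All constants in this section depend only on $B$.

We will force the facilities into a honeycomb in which neighbors are at distance about 1. Their small displacements then behave like a circulation. Demand points restrict the flow on $r$ edges forming a cut, and conservation across the cut expresses $r$-SUM.

### 4.1. An inscribed hexagon

Call $u\in\partial B$ *regular* if the norm is twice continuously differentiable near $u$. Since $B$ is semialgebraic, $\partial B$ has finitely many irregular points and finitely many maximal segments.

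By a *hexagon* we mean points $u_1,\dots,u_6\in\partial B$, indexed modulo 6, with $u_{i-1}+u_{i+1}=u_i$ and hence $u_{i+3}=-u_i$. It is *good* if its vertices are regular and none of its sides lies in $\partial B$. We show that a good hexagon exists.

*Case 1: no segment of $\partial B$ has length greater than 1.* Let $u\in\partial B$. The length of a chord of $B$ parallel to $u$ is a continuous concave function of its distance from the origin. It starts at its maximum 2 and ends at a value at most 1, so it equals 1 exactly once. Hence $u$ is a vertex of exactly one hexagon. Only finitely many hexagons can thus have a vertex that is irregular or parallel to a segment of $\partial B$. Every other hexagon is good, since each side is parallel to a vertex.

*Case 2: some segment of $\partial B$ has length greater than 1.* Choose linear coordinates so that this segment lies on the line $y=1$ and $(1,0)\in\partial B$. Let $x=\lambda(y)$, $|y|\le1$, be the left boundary of $B$. For small $\kappa>0$ put
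$$u_4=(\lambda(-\kappa),-\kappa),\qquad u_3=(\lambda(1-\kappa),1-\kappa),\qquad u_2=u_3-u_4.$$
The point $u_2$ has height 1 and tends to $(\lambda(1)+1,1)$. So it lies in the relative interior of the top edge, and we obtain a hexagon. Its vertices are regular for all sufficiently small $\kappa$.

The only supporting line at $u_2$ is $y=1$, so the two sides at $u_2$ do not lie in $\partial B$. The hexagon is therefore good unless $\lambda$ is affine on $[-\kappa,1-\kappa]$. If no good hexagon exists, it follows that $\lambda$ is affine on $[-\kappa_0,1]$ for some $\kappa_0>0$. Reflecting in the first axis shows that $\lambda$ is also affine on some $[-1,\kappa_1]$ with $\kappa_1>0$. Then $B$ is a parallelogram, a contradiction.

Fix a good hexagon, and let the linear functional $\nu_i$ be the differential of the norm at $u_i$. Then $\nu_i(u_i)=1$, and
$$\nu_i(z)\le\|z\|,\qquad\|u_i+\xi\|=1+\nu_i(\xi)+O(\|\xi\|^2).\tag{4}$$
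The numbers $\nu_i(u_{i-1})$ and $\nu_i(u_{i+1})$ are less than 1, because the hexagon is good. Their sum is 1, so both are positive. Let $\theta>0$ be a rational lower bound for all of them.

Let $\Lambda$ be the triangular lattice generated by the $u_i$. Two lattice points are *neighbors* if they differ by some $u_i$. Each nonzero lattice vector has the form $\alpha u_i+\beta u_{i\pm1}$ with integers $\alpha\ge\beta\ge0$, and by (4) its norm is at least $\alpha+\theta\beta$. In particular, distinct lattice points that are not neighbors have distance at least $1+\theta$.

In any nontrivial linear relation among $\nu_1,\nu_3,\nu_5$, the coefficients have the same strict sign. Otherwise, up to negation, the coefficient of some $\nu_i$ is nonnegative and the other two are nonpositive. Evaluation at $u_i$ then gives a positive number, since $\nu_{i\pm2}(u_i)<0$. Hence there are positive multiples $\mu_i$ of $\nu_i$ with
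$$\mu_{i+3}=-\mu_i,\qquad\mu_1+\mu_3+\mu_5=0,\tag{5}$$
and any two of $\mu_1,\mu_3,\mu_5$ are independent.

### 4.2. Short chords

Let $\phi$ be the linear functional with $\phi(u_2)=\phi(u_3)=1$. The midpoint of $u_2$ and $u_3$ is interior to $B$, so $\max_B\phi>1$. Let $e$ maximize $\phi(z)+c|z|^2$ over $B$. Here $|\cdot|$ is the Euclidean norm, and $c>0$ is so small that $\phi(e)>1$. With $\psi(z)=\phi(z)+2c\langle e,z\rangle$, maximality gives
$$\psi(e)-\psi(z)\ge c|z-e|^2\qquad(z\in B).\tag{6}$$
Thus $e\in\partial B$, and $e$ is the only maximizer of $\psi$ on $B$.

Write $e=\alpha u_2+\beta u_3$, so that $\alpha+\beta>1$. The inequalities $\nu_2(e)\le1$ and $\nu_3(e)\le1$ force $\alpha,\beta>0$. Hence $\nu_3(e)>\nu_3(u_2)$ and $\nu_2(e)>\nu_2(u_3)$. As $u_1=u_2-u_3$, we get $\nu_3(e-u_1)>1$ and $\nu_2(e+u_1)>1$. By convexity,
$$\|e+ju_1\|\ge\min\{\|e+u_1\|,\|e-u_1\|\}>1\quad\text{for all integers }j\ne0.\tag{7}$$

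Let $t$ span the kernel of $\psi$. If $\mu_1(t)=0$, then $\mu_1$ is a multiple of $\psi$, and so $u_1=\pm e$. This is impossible, since $\phi(u_1)=0$. We scale $t$ so that $\mu_1(t)=1$.

For $0\le\delta\le1$, consider the chord of $B$ parallel to $t$ through $(1-\delta)e$. By (6) it lies within $O(\sqrt\delta)$ of $e$. By concavity its length is $\Omega(\delta)$. So for each small $\Delta>0$ one of these chords has the form $[y_\Delta,y_\Delta+\Delta t]$, and it satisfies
$$\delta=\Omega(\Delta^2),\qquad\|y_\Delta-e\|=O(\sqrt\Delta).$$
We need two properties of this chord.

**(C1)** If $\alpha\notin(0,\Delta)$, then $\|y_\Delta+\alpha t\|\ge1$.

**(C2)** If $0\le\alpha\le\Delta$, $0\le\beta\le1$ and $\|y_\Delta+\alpha t-\beta e\|\ge1-\gamma$, then $\beta\le2\gamma$ and $\min\{\alpha,\Delta-\alpha\}=O(\gamma/\Delta)$.

The first is immediate. For the second put $y=y_\Delta+\alpha t$. For small $\Delta$ we have $\|y\|-\|y-e\|\ge1/2$, and so
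$$1-\gamma\le(1-\beta)\|y\|+\beta\|y-e\|\le\|y\|-\beta/2.$$
Hence $\beta\le2\gamma$ and $1-\|y\|\le\gamma$. The function $1-\|y_\Delta+\alpha t\|$ is concave and nonnegative on $[0,\Delta]$, and it takes the value $\delta$ there. It is therefore at least $\delta\min\{\alpha,\Delta-\alpha\}/\Delta$, which gives (C2).

### 4.3. The construction

Let $A_1,\dots,A_r\subseteq[-M,M]$ be an instance of $r$-SUM with $r\ge2$ and $M\ge1$.

Tile the plane edge to edge with translates of the hexagon with vertices $10u_i$, including this hexagon itself. The union of the edges is the *honeycomb*. Take $r-1$ consecutive tiles in a row, glued along sides parallel to $u_1$, and let $G$ be the union of their boundaries. Then $G$ is a ladder. It consists of two zigzag paths and $r$ *rungs*, each leading from the first path to the second in direction $u_1$.

The lattice points on $G$ are the *sites*. We let $k=49r-38$ be their number. The midpoint $s_j$ of rung $j$ is the $j$th *selector*.

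For a site $v$, let $I(v)$ be the set of $i$ such that $[v,v+u_i]$ lies in the honeycomb. This set is $\{i,i+3\}$, $\{1,3,5\}$ or $\{2,4,6\}$. By (5),
$$\sum_{i\in I(v)}\mu_i=0.\tag{8}$$
If $i\in I(v)$ and $v+u_i$ is not a site, we call $v+u_i$ a *stopper*.

The following facts about the lattice are affine invariant and can be read off the regular hexagonal tiling.

**(G1)** Every lattice triangle has a vertex that is not a site.

**(G2)** For every non-site $q\in\Lambda$ there is an index $i=i(q)$ such that all sites neighboring $q$ are among $q+u_{i-1}$, $q+u_i$, $q+u_{i+1}$.

**(G3)** Neighboring sites are consecutive on an edge of $G$, and a stopper has only one neighboring site.

**(G4)** A site outside rung $j$ is at least six lattice steps from $s_j$.

By the bound on lattice vectors in Section 4.1, the distance in (G4) is at least 3.

Let $S$ be a square with integer corners and side $O(r)$ that contains the unit ball around every site. Put
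$$\varepsilon=\frac1{K_3r^3M^2},\qquad\eta=K_1rM\varepsilon,\qquad\gamma=\varepsilon^3.$$
The *marks* of selector $j$ are the numbers $\varepsilon b$ with $b\in A_j$, together with $\pm K_2\eta$. Here $K_1,K_2,K_3$ are large integer constants, chosen in this order. There are three types of demand points.

1. For each non-site $q\in\Lambda$ within distance 1 of $S$, the point $p_q=q-(\eta/\theta)u_{i(q)}$.
2. All stoppers.
3. For each $j$ and each two consecutive marks $\alpha<\alpha'$ of selector $j$, the points $s_j+\alpha t-y_\Delta$ and $s_j+\alpha't+y_\Delta$, where $\Delta=\alpha'-\alpha$.

Note that $\varepsilon\le\Delta\le2K_2\eta$, and that $n=O(r^2+\sum_j|A_j|)$.

### 4.4. A zero sum makes L = 1 feasible

Suppose that $\sum b_j=0$ with $b_j\in A_j$. Send flow $\varepsilon b_j$ along rung $j$ in direction $u_1$. This extends along the two zigzag paths to a circulation on $G$, with all flows at most $rM\varepsilon$ in absolute value. The other edges of the honeycomb carry no flow.

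For $i\in I(v)$, let $F_i(v)$ be the flow leaving $v$ in direction $u_i$. These numbers sum to zero, and (8) is the only linear relation among the corresponding $\mu_i$. So we can choose $\xi_v$ with
$$\mu_i(\xi_v)=F_i(v)\qquad(i\in I(v)).$$
At $s_j$ we choose $\xi_{s_j}=\varepsilon b_jt$. For a suitable $K_1$, all these vectors can be taken of norm at most $\eta$. Place the facilities at $x_v=v+\xi_v\in S$, and put $\xi_q=0$ for each stopper $q$.

If $i\in I(v)$, then $\mu_i(\xi_{v+u_i})=\mu_i(\xi_v)$. By (4), $\|u_i+\xi_{v+u_i}-\xi_v\|\ge1$. In view of (G3), this settles neighboring sites, and sites neighboring a stopper.

If a site $v=q+u_j$ neighbors a non-site $q$, then (G2) gives
$$\|x_v-p_q\|\ge\nu_j\big(u_j+\xi_v+(\eta/\theta)u_{i(q)}\big)\ge1-\eta+\eta=1.$$
All other distances from a facility to a facility, or to a point of type 1 or 2, are at least $1+\theta-O(\eta)>1$.

A point of type 3 has distance at least 1 from the facility at its own selector, by (C1). It lies within $O(\sqrt\eta)$ of $s_j\pm e$. By (7) and (G4), its distance from every other facility exceeds 1. Hence $L=1$ is feasible.

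### 4.5. Feasibility of L = 1 − γ gives a zero sum

Take a solution with $L=1-\gamma$. We first show that each facility $x$ is within $O(\eta)$ of a site.

By (G1), $x$ lies in a triangle with vertices $q$, $q+u_i$, $q+u_{i+1}$, where $q$ is not a site. The demand point $p_q$ gives $1-\|x-q\|=O(\eta)$. On the triangle, the function $1-\|x-q\|$ is concave. It vanishes at $q+u_i$ and $q+u_{i+1}$, and it is positive at their midpoint and at $q$. It is therefore at least a constant times the distance to the nearer of these two vertices. So $x$ is within $O(\eta)$ of a lattice point $v$. This $v$ is a site, as otherwise $x$ would be within $O(\eta)$ of $p_v$.

No two facilities are near the same site, and there are $k$ sites. Hence the facilities are $x_v=v+\xi_v$, one for each site, with $\|\xi_v\|=O(\eta)$.

Write $\xi_{s_j}=\alpha t+\beta e$. Then $|\beta|=O(\eta)$, and we choose $K_2$ so that $|\alpha|\le K_2\eta/2$. Thus $\alpha$ lies between two consecutive marks. Apply (C2) to the first of their two demand points if $\beta\le0$, and to the second if $\beta\ge0$. We find that $|\beta|\le2\gamma$, and that $\alpha$ is within $O(\gamma/\varepsilon)=O(\varepsilon^2)$ of a mark. This mark cannot be $\pm K_2\eta$. Therefore
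$$\mu_1(\xi_{s_j})=\varepsilon b_j+O(\varepsilon^2)\quad\text{for some }b_j\in A_j.\tag{9}$$

Again put $\xi_q=0$ for stoppers. For $i\in I(v)$ we have $\|u_i+\xi_{v+u_i}-\xi_v\|\ge1-\gamma$, and so, by (4),
$$\mu_i(\xi_v)-\mu_i(\xi_{v+u_i})\le O(\eta^2).\tag{10}$$

Deleting the selectors cuts $G$ into two parts. Let $W$ be the set of sites in the part containing the first path. By (8),
$$0=\sum_{v\in W}\ \sum_{i\in I(v)}\mu_i(\xi_v).$$
We bound the terms by (10). Two neighboring sites $v,v+u_i$ of $W$ together contribute $\mu_i(\xi_v)-\mu_i(\xi_{v+u_i})\le O(\eta^2)$. A term pointing to a stopper is at most $O(\eta^2)$. The term pointing to $s_j$ is at most $\mu_1(\xi_{s_j})+O(\eta^2)$.

With (9), this gives $\varepsilon\sum b_j\ge-O(r\eta^2)$. The other part of $G$ meets the selectors in direction $-u_1$, and gives $\varepsilon\sum b_j\le O(r\eta^2)$. Thus
$$\Big|\sum_jb_j\Big|=O(r\eta^2/\varepsilon)=O(r^3M^2\varepsilon)<1$$
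for large $K_3$. The sum is an integer, so it is zero.

Finally we make the instance rational. The vectors $u_i$, $e$ and $t$ are constants satisfying semialgebraic conditions, so they can be chosen algebraic. The point $y_\Delta$ is defined by a fixed first-order formula in the rational parameter $\Delta$. It can therefore be approximated in time polynomial in the number of bits [5].

Round each demand point to a rational point within distance $\gamma/4$. This changes $L^*$ by at most $\gamma/4$. Afterwards, $L=1-\gamma/2$ is feasible if and only if a zero sum exists.

**Theorem 4.1.** *Fix a semialgebraic norm whose unit ball is not a parallelogram. Testing feasibility in the unweighted $k$-obnoxious facility problem is SUM-hard, even when $S$ is a square. In particular it is NP-hard and W[1]-hard, and under ETH it has no $f(k)|I|^{o(k)}$ algorithm.*

### 4.6. Packing in a polygon with holes

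We first modify the unrounded construction so that all $w_i=1/2$. Let $Z\subset B$ be a fixed, sufficiently dense finite set that contains the $u_i$.

1. Replace each $p_q$ by the points $p_q+z/2$, $z\in Z$.
2. Replace each stopper $v+u_i$ by $v+u_i/2$.
3. In the points of type 3, replace $y_\Delta$ by $y_{2\Delta}/2$.

The solution of Section 4.4 remains feasible. For types 1 and 2 this follows from the triangle inequality. For type 3 it follows from (C1), and from the fact that $s_j\pm e/2$ has distance more than $1/2$ from every other site.

Conversely, take a solution with $L=1-\gamma$. Let a facility $x$ lie in a lattice triangle with non-site vertex $q$, and put $y=x-q$.

If $y$ is outside small fixed neighborhoods of the $u_i$, then $\|y\|\le1-c'$ for a constant $c'>0$. A point $z\in Z$ within $c'/2$ of $y$ gives $\|y-z/2\|\le1/2-c'/4$, which violates a constraint. So $y$ is near some $u_i$. Then $q+2y-u_i$ lies in the same triangle, and the choice $z=u_i$ gives $\|2y-u_i\|\ge1-O(\eta)$. The concavity argument of Section 4.5 yields $\|y-u_i\|=O(\eta)$.

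The facilities are thus confined as before. Applying (C2) and (4) to doubled vectors gives (9), and gives (10) for the stoppers. Hence a zero sum exists.

Now round the demand points to a fine rational grid containing the corners of $S$. At each resulting point interior to $S$, cut out a tiny triangle containing it. Make the triangles disjoint, interior to $S$, and within $\gamma/8$ of the original points.

If a zero sum exists, then $k$ translates of $(1/2-\gamma/4)B$ fit into this polygon. Conversely, the centers of such a packing lie in $S$ and are at least $1-\gamma$ apart. They have distance at least $(1-\gamma)/2$ from all demand points, so a zero sum exists. Rescaling gives the following.

**Theorem 4.2.** *Let $B$ be the unit ball of a fixed semialgebraic norm, other than a parallelogram; for example, a disc. Deciding whether $k$ translates of $B$ can be packed into a polygon with holes is SUM-hard. In particular it is W[1]-hard, and under ETH it has no $f(k)|I|^{o(k)}$ algorithm.*

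## 5. Relaxing the convexity assumption in the rectilinear case

For $k\le3$, convexity is not needed for a near-linear bound. For general $k$ we show that dropping it makes the rectilinear problem SUM-hard.

Use the lattice $\Gamma$ of Section 3.3, and write $(i,j)$ for $if_1+jf_2$. For $j=0,\dots,r$, let *ring* $j$ consist of the lattice points on the boundary of $[4j,4j+6]^2$. Rings $j-1$ and $j$ cross at $c_j=(4j+2,4j)$ and at $(4j,4j+2)$, and there are no other intersections. Let $V$ be the union of the rings, and let $k=|V|=22r+24$.

All sides lie on even lines and end at even coordinates. So two points of $V$ that differ by $f_1$ or $f_2$ are consecutive on a side of a ring.

For a displacement $\xi$ at a point of a ring, define its *advance* to be $\xi(1)$, $\xi(2)$, $-\xi(1)$ or $-\xi(2)$ on the bottom, right, top or left side, respectively. Condition (3) says exactly that the advance does not decrease counterclockwise along any side.

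Put $\varepsilon=1/(8rM)$. Let $S$ consist of the points $v+\xi$ with $v\in V$ and $\|\xi\|\le1/8$, subject to three restrictions.

1. At each corner, the two definitions of the advance agree.
2. At $c_j$, we have $\xi(1)-\xi(2)\in\varepsilon A_j$.
3. At one corner of ring 0 and one corner of ring $r$, we have $\xi=0$.

Then $S$ is a union of $O(r+\sum_j|A_j|)$ squares, diagonal segments and points. Let $P$ be a single remote point.

A solution with $L=1$ has exactly one facility near each $v\in V$. The advance is nondecreasing all the way around ring $j$, so it is a constant $\tau_j$. The point $c_j$ lies on the right side of ring $j-1$ and on the bottom side of ring $j$. Hence $\tau_j-\tau_{j-1}\in\varepsilon A_j$. Since $\tau_0=\tau_r=0$, there is a zero sum.

Conversely, given a zero sum, give ring $j$ the advance $\tau_j=\varepsilon(b_1+\dots+b_j)$, and set all remaining coordinates of the displacements to zero. The resulting points lie in $S$ and satisfy (3).

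**Theorem 5.1.** *In compact polygonal sets, which may be disconnected and contain segments and points, testing feasibility in the unweighted rectilinear problem is SUM-hard. In particular, under ETH it has no $f(k)|I|^{o(k)}$ algorithm.*

## 6. Final comments

In Sections 4 and 5 the graph of contacts between facilities has bounded treewidth. Separator methods fail here because a single contact transmits a number with about $k\log n$ bits. These lower bounds accordingly concern exact or very precise solutions. They do not exclude fast approximation to a fixed accuracy.

The constant in the exponent of Theorem 4.1 is small, so the theorem does not settle the complexity for small $k$. It would be interesting to find the largest $k$ for which the Euclidean problem is solvable in near-linear time, and likewise for the rectilinear problem with arbitrary weights. We also leave open whether the upper bound of Theorem 3.2 extends to arbitrary weights $a_{s,t}$.
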